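\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Hardness of the permanent of random tensors]{Hardness of the permanent of random tensors with small unequal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several algorithms approximate the permanent of a random matrix or tensor whose entries have a small common mean. For Gaussian matrices of mean zero the problem is conjectured to be $\#$P-hard. We prove hardness, under randomized reductions, for means that are polynomially small but not all equal. Fix an order $d\geq2$ and consider tensors of dimension $n$ with independent complex Gaussian entries of variance one. If the means are part of the input and have modulus at most $n^{-(d-2)/2-1/7}$, then it is $\#$P-hard to approximate the modulus of the permanent within a factor $2^{n^c}$ with probability $2/3$, for some $c>0$. For one explicit sequence of such means, the same approximation is as hard on average as approximating the modulus of any GapP function on uniform inputs. So if one-way functions exist, no polynomial-time algorithm achieves it with polynomially small failure probability. Finally, the scale $n^{-(d-1)/2}$ is critical. For $0<\varepsilon<1/3$, approximation within a factor $\exp(n^{1-\varepsilon})$ is NP-hard for input means of modulus $n^{-(d-1)/2+\varepsilon}$, and trivial for means of modulus at most $n^{-(d-1)/2}$. We do not settle the conjecture for mean zero.
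\end{abstract}

\maketitle

\section{Introduction}

By a \emph{tensor} of order $d$ and dimension $n$ we mean an array $A=(A_\alpha)$ of complex numbers indexed by $\alpha\in[n]^d$, where $[n]=\{1,\dots,n\}$. Its \emph{permanent} \cite{DG} is
\[
\per(A)=\sum_{\sigma_2,\dots,\sigma_d}\ \prod_{j=1}^nA_{j,\sigma_2(j),\dots,\sigma_d(j)},
\]
where $\sigma_2,\dots,\sigma_d$ range over the permutations of $[n]$. The order $d\geq2$ is fixed throughout, and $d=2$ is the case of matrices. We write $G$ for a tensor of independent standard complex Gaussians, so that $\E|G_\alpha|^2=1$.

Valiant \cite{Val} proved that the permanent of a matrix is $\#$P-hard to compute. It can be approximated in randomized polynomial time for nonnegative matrices \cite{JSV}, and in quasi-polynomial time for tensors whose entries are close to $1$ \cite{Bar}.

Random instances matter because of boson sampling. The Permanent-of-Gaussians Conjecture of Aaronson and Arkhipov \cite{AA} says that, for $d=2$, it is $\#$P-hard to approximate $\per(G)$ to inverse-polynomial relative error for most $G$. The known reductions need far more precision. Bouland, Datta, Fefferman and Hern\'andez \cite{BDFH} reach relative error $\exp(-O(n^\delta))$ for every $\delta>0$. They use an NP oracle and an anticoncentration conjecture, which Koehler and Leung have since proved \cite{KL2}.

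A second line of work approaches the conjecture by giving every entry a small mean $\mu$. Eldar and Mehraban \cite{EM} found a quasi-polynomial algorithm for $|\mu|\geq1/\mathrm{polyloglog}(n)$. Ji, Jin and Lu \cite{JJL} reached $1/\mathrm{polylog}(n)$, and Nobakht-Kooshkghazi and Afshin \cite{NA} carried their algorithm over to tensors. For Gaussian matrices, Koehler and Leung \cite{KL1} obtained polynomial time for $|\mu|\geq n^{-1/3+\varepsilon}$. These results leave open whether a permanent can be hard to approximate when the noise in every entry is much larger than its mean.

We show that it can, as soon as the means are allowed to differ. Write the random tensor as $M+G$, where $M$ is the tensor of means, and put $\|M\|_\infty=\max_\alpha|M_\alpha|$. Our hardness results are under randomized reductions.
\begin{enumerate}
\item If $M$ is part of the input and $\|M\|_\infty\leq n^{-(d-2)/2-1/7}$, then approximating $|\per(M+G)|$ with probability $2/3$ is $\#$P-hard, even within a factor $2^{n^c}$ (Theorem \ref{thm:sharp}).
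\item The means need not depend on the instance. For one explicit sequence $M_n$ obeying the same bound, approximating $|\per(M_n+G)|$ is as hard on average as approximating the modulus of any GapP function on uniform inputs (Theorem \ref{thm:fixed}). Here the instance is carried entirely by the Gaussian noise.
\item When $M$ is part of the input, NP-hardness persists down to means of modulus $n^{-(d-1)/2+\varepsilon}$, even for a factor $\exp(n^{1-\varepsilon})$. For this factor the exponent $(d-1)/2$ is optimal (Theorem \ref{thm:threshold}).
\end{enumerate}
In the third result all means have the same modulus, which may be as large as $1$. Thus the guarantees of \cite{EM,JJL,NA,KL1} cannot be extended to means with arbitrary phases, unless NP has randomized quasi-polynomial algorithms. We know of no earlier hardness result for constant-factor approximation with constant success probability when the entries are independent Gaussians of variance one and vanishing means.

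Three earlier ideas enter the proofs. Meiburg \cite{Mei} used repeated linear forms to concentrate an integral for the permanent near the vertices of a cube, and so proved worst-case NP-hardness for positive semidefinite matrices. Bremner, Montanaro and Shepherd \cite{BMS} used classical codes to protect commuting quantum circuits from noise, and our parity encoding is of this kind. Koehler and Leung \cite{KL1} introduced the reweighted second moment that we use in Lemma \ref{lem:reweight}.

Section 2 expresses $\per(M+G)$ as an integral. Section 3 states the theorems and outlines the proof. Sections 4, 5 and 6 prove the main estimate, and Section 7 derives the first two results from it. Section 8 proves the third result, and Section 9 lists what remains open.

\section{Preliminary}

We first fix terminology and then derive the integral formula. The letter $C$ and the constants in $O(\cdot)$ depend only on $d$. For a random variable $P$ we write $\|P\|_2=(\E|P|^2)^{1/2}$.

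\begin{definition}
An index $\alpha\in[n]^d$ is a \emph{cell}. A \emph{hyperplane} is the set of cells with one prescribed coordinate, and \emph{row} $j$ is the hyperplane $\alpha_1=j$. A \emph{matching} is a set $\omega$ of cells, possibly empty, no two of which share a hyperplane. We put
\[
A^\omega=\prod_{\alpha\in\omega}A_\alpha,\qquad Z(A)=\sum_{\omega}A^\omega,
\]
where the sum is over all matchings. We write $w\circ A$ for the entrywise product, and $w\cdot A=\sum_\alpha w_\alpha A_\alpha$.
\end{definition}

A number $v$ \emph{approximates} $a\geq0$ \emph{within a factor} $F$ if $a/F\leq v\leq Fa$. An algorithm may read the entries of its input to any polynomial number of bits. Every number in our reductions can be computed or sampled to that precision in polynomial time, with exponentially small failure probability, so we do not mention rounding again. Oracles may be randomized.

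\begin{definition}
A \emph{GapP function} is a difference of two $\#$P functions \cite{FFK}. A \emph{cubic} is a polynomial $f(x,b)$ over $\mathbb F_2$ of degree at most three, in variables $x\in\mathbb F_2^r$ and $b\in\mathbb F_2^m$, where $r\geq0$ and $m\geq1$. We put
\[
\gap_f(x)=\sum_{b\in\mathbb F_2^m}(-1)^{f(x,b)}.
\]
\end{definition}

The next lemma is standard; compare \cite{EK}.

\begin{lemma}\label{lem:cubic}
Let $\Gamma$ be a GapP function. In time polynomial in $r$ one can construct a cubic $f$ and an integer $k\geq0$ such that $\gap_f(x)=2^k\Gamma(x)$ for all $x\in\{0,1\}^r$.
\end{lemma}

\begin{proof}
We have $2\Gamma(x)=\sum_z(-1)^{\mathcal C(x,z)}$ for an efficiently constructible circuit $\mathcal C$ of NAND gates. For the $j$th gate introduce variables $g_j$ and $h_j$, and let $g_j',g_j''$ be the variables on its input wires. Put
\[
f=g_{\mathrm{output}}+\sum_jh_j(g_j+1+g_j'g_j'').
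\]
Summing $(-1)^f$ over $h_j$ gives a factor $2$ if $g_j$ has its correct value, and $0$ otherwise.
\end{proof}

\begin{definition}
Partition $[n]$ into nonempty classes $C_0,\dots,C_N$ of sizes $p_0,\dots,p_N$, and let $a(\alpha)$ be the index of the class containing $\alpha_2$. Assign to each row $j$ a nonzero linear form $\ell_j(y)=\sum_{a=0}^N\ell_{j,a}y_a$. The \emph{block tensor} with these data and scale $\mu>0$ is
\[
M_\alpha=\mu\,\ell_{\alpha_1,a(\alpha)}.
\]
\end{definition}

With a block tensor we associate the following independent random variables. The vector $\theta$ is uniform on $[-\pi,\pi]^N$, and we set $y_0=1$ and $y_a=e^{\ii\theta_a}$. For $0\leq a\leq N$, the variable $\rho_a>0$ has density $\rho^{p_a}e^{-\rho}/p_a!$. The variables $\rho'_3,\dots,\rho'_d>0$ have density $\rho^ne^{-\rho}/n!$. We write $\rho$ for all these gamma variables together, and put
\[
K=\mu^nn!^{d-2}\prod_ap_a!,\qquad
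\Phi(\theta)=\prod_{j=1}^n\ell_j(y)\prod_ay_a^{-p_a},
\]
\begin{equation}\label{eq:w}
w_\alpha=\frac{y_{a(\alpha)}}{\mu\,\ell_{\alpha_1}(y)\,\rho_{a(\alpha)}\rho'_3\cdots\rho'_d}.
\end{equation}

\begin{lemma}\label{lem:integral}
For a block tensor $M$ and any tensor $X$,
\[
\per(M+X)=K\,\E_{\theta,\rho}\big[\Phi(\theta)Z(w\circ X)\big].
\]
\end{lemma}

\begin{proof}
We have $\per(M+X)=\sum_\omega X^\omega\per(M_{-\omega})$, where $M_{-\omega}$ is obtained by deleting the hyperplanes that meet $\omega$. Suppose that $\omega$ has $k$ cells, of which $k_a$ satisfy $a(\alpha)=a$. Write $j\notin\omega$ if row $j$ does not meet $\omega$. Group the terms of $\per(M_{-\omega})$ by the class to which each row is sent. This gives
\[
\per(M_{-\omega})=\mu^{n-k}(n-k)!^{d-2}\prod_a(p_a-k_a)!\cdot
\E_\theta\Big[\prod_{j\notin\omega}\ell_j(y)\prod_ay_a^{k_a-p_a}\Big],
\]
because the expectation extracts the coefficient of $\prod_ay_a^{p_a-k_a}$. Now use $\E\rho_a^{-k_a}=(p_a-k_a)!/p_a!$ and $\E(\rho'_l)^{-k}=(n-k)!/n!$.
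\end{proof}

We will also use the following fact. If $H\geq0$ is a trigonometric polynomial of degree at most $D$ in each of $N$ variables, then
\begin{equation}\label{eq:trig}
\max H\leq(2D+1)^N\,\E_\theta H,
\end{equation}
since every Fourier coefficient of $H$ has modulus at most $\E_\theta H$.

\section{Summary of the main results}

Put
\[
\mu_n=n^{-(d-2)/2-1/7}.
\]
The first two theorems hold with a constant $c>0$ that depends only on $d$.

\begin{theorem}\label{thm:sharp}
Suppose that an oracle, given $M$ and $M+G$, approximates $|\per(M+G)|$ within a factor $2^{n^c}$ with probability at least $2/3$, for all large $n$ and all $M$ with $\|M\|_\infty\leq\mu_n$. Then every $\#$P function can be computed in randomized polynomial time with this oracle.

The same is true if the entries of $G$ are independent samples from any fixed, efficiently samplable distribution of mean $0$ and variance $1$, provided that $\mu_n$ is replaced by $n^{-(d-2)/2+1/56}$.
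\end{theorem}

The bound in the second part is still polynomially small for $d\geq3$.

\begin{theorem}\label{thm:fixed}
There is a sequence of tensors $M_n$, computable in time polynomial in $n$, with $\|M_n\|_\infty\leq\mu_n$ and the following property. Suppose that an oracle, given $M_n+G$, approximates $|\per(M_n+G)|$ within a factor $2^{n^c}$ with probability at least $1-\delta(n)$, where $\delta$ is nonincreasing. Then for every GapP function $\Gamma$ there is a randomized algorithm which, on input $x\in\{0,1\}^r$ and $k\geq1$, runs in time polynomial in $r$ and $k$, calls the oracle once, and approximates $|\Gamma(x)|$ within a factor $1+1/k$ with probability at least $1-\delta(k)-1/k$. The probability is over a uniform $x$ and all coins.
\end{theorem}

For example, the squared modulus of the permanent of a discretized mean-zero Gaussian matrix is, after scaling, a GapP function of the bits used to sample the matrix. So approximating it reduces to the problem in Theorem \ref{thm:fixed}. The theorem also gives hardness from the weakest standard assumption of cryptography.

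\begin{corollary}\label{cor:owf}
Assume that one-way functions exist, and let $\eta>0$. Then no randomized polynomial-time algorithm approximates $|\per(M_n+G)|$ within a factor $2^{n^c}$ with probability at least $1-n^{-\eta}$ for all large $n$.
\end{corollary}

\begin{theorem}\label{thm:threshold}
Let $0<\varepsilon<1/3$.
\begin{enumerate}
\item[(a)] Let $\mu(n)\in[n^{-(d-1)/2+\varepsilon},1]$ be computable in polynomial time. Suppose that an oracle, given $B$ and $B+G$, approximates $|\per(B+G)|$ within a factor $\exp(n^{1-\varepsilon})$ with probability at least $2/3$, for all large $n$ and all $B$ whose entries have modulus exactly $\mu(n)$. Then every problem in NP can be solved in randomized polynomial time with this oracle.
\item[(b)] If $\|M\|_\infty\leq n^{-(d-1)/2}$, then $n!^{(d-1)/2}$ approximates $|\per(M+G)|$ within a factor $\exp(n^{2/3})$ with probability $1-o(1)$. If $\|M\|_\infty\leq\eta\,n^{-(d-1)/2}$ with $\eta\leq1/2$, then
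\[
\E|\per(M+G)-\per(G)|^2\leq2\eta^2\,\E|\per(G)|^2.
\]
\end{enumerate}
\end{theorem}

Theorems \ref{thm:sharp} and \ref{thm:fixed} rest on an asymptotic formula for the permanent.

\begin{theorem}\label{thm:sim}
There is $\gamma>0$ such that the following holds for all large $n$. Given a cubic $f$ with $r+m\leq n^\gamma$, one can construct in polynomial time a tensor $M$ with $\|M\|_\infty\leq\mu_n$, and polynomial-time computable maps $x(G)\in\{0,1\}^r$ and $Y(G)\in\mathbb C\setminus\{0\}$, such that
\begin{equation}\label{eq:sim}
\Big|\frac{\per(M+G)}{Y(G)}-\gap_f(x(G))\Big|\leq n^{-\gamma}\,|\gap_f(x(G))|+2^{-n^\gamma}
\end{equation}
with probability at least $1-n^{-\gamma}$. The string $x(G)$ is uniformly distributed, and for each $x$ one can sample $G$ conditioned on $x(G)=x$ in polynomial time.
\end{theorem}

Here is the plan of its proof. We choose the forms $\ell_j$ so that each angle $\theta_a$ in Lemma \ref{lem:integral} concentrates near two points $\pm\phi_a$. The integral then becomes a sum over a Boolean cube, and a few more rows supply the signs $(-1)^f$. The noise multiplies the integrand by roughly the exponential of a random affine function of the angles, with coefficients of size about $n^{1/7}$.

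For the summation variables we take $\phi_a$ much smaller than $n^{-1/7}$, so that the noise hardly distinguishes $\phi_a$ from $-\phi_a$. The remaining error is only polynomially small, whereas the sum may cancel exponentially. A parity encoding turns this error into a relative one. For the input variables we take $\phi_a$ much larger than $n^{-1/7}$. The noise then selects one of the two points, and this selection is $x(G)$.

\section{Estimation using sums over matchings}

This section contains two second moment bounds. The first is crude, but it holds for all $\theta$ and all noise distributions. For a block tensor put
\begin{equation}\label{eq:nu}
p=\min_ap_a,\qquad \lambda=\frac{3^{d-1}}{\mu\,p\,n^{d-2}},\qquad \nu=8\lambda^2n^{d-1}=O\Big(\frac{n^{3-d}}{\mu^2p^2}\Big).
\end{equation}

\begin{lemma}\label{lem:crude}
Let $X$ have independent entries of mean zero and variance at most $2$. For every $\theta$ and every event $\mathcal B$ determined by $\rho$,
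\[
\big\|\E_\rho[1_{\mathcal B}\,\Phi(\theta)Z(w\circ X)]\big\|_2\leq\delta\prod_{j=1}^n\big(|\ell_j(y)|^2+\nu\big)^{1/2},
\]
where $\delta=\min\{1,\PP(\mathcal B)^{1/2}+2^{-p/2}\}$ and the norm is taken over $X$.
\end{lemma}

\begin{proof}
For a matching $\omega$ with $k$ cells put $\beta_\omega=\prod_{\alpha\in\omega}(\mu\rho_{a(\alpha)}\rho'_3\cdots\rho'_d)^{-1}$. For integers $0\leq l\leq q$ with $q\geq1$ we have $q!/(q-l)!\geq q!^{l/q}\geq(q/3)^l$. Hence $\E\beta_\omega\leq\lambda^k$, and $\E\beta_\omega^2\leq\lambda^{2k}$ if $k\leq p/2$. It follows that
\[
\E[1_{\mathcal B}\beta_\omega]\leq\delta(2\lambda)^k.
\]
Here we use the Cauchy--Schwarz inequality if $k\leq p/2$, and $\lambda^k\leq2^{-p/2}(2\lambda)^k$ otherwise. The monomials $X^\omega$ are orthogonal and $\E|X^\omega|^2\leq2^k$. So the square of the norm is at most
\[
\delta^2\sum_\omega(8\lambda^2)^{|\omega|}\prod_{j\notin\omega}|\ell_j(y)|^2.
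\]
A matching contains at most one of the $n^{d-1}$ cells of each row, and the claim follows.
\end{proof}

The second bound is a version, for matchings with unequal weights, of the first-order reweighting of Koehler and Leung \cite{KL1}. We give a direct proof.

\begin{lemma}\label{lem:reweight}
Let $w$ be any tensor, and put $v_\alpha=|w_\alpha|^2$ and $S=\sum_\alpha v_\alpha$. Suppose that the sum of $v$ over each hyperplane is at most $\kappa\leq1/(4d)$. Then
\[
\E\big|Z(w\circ G)e^{-w\cdot G}-1\big|^2\leq e^{4d\kappa S}-1.
\]
\end{lemma}

\begin{proof}
For a set $\mathcal S$ of cells let $z(\mathcal S)=\sum_{\omega\subseteq\mathcal S}(-v)^\omega$. We claim that $z(\mathcal S)>0$ and
\[
1-2v_\alpha\leq\frac{z(\mathcal S)}{z(\mathcal S\setminus\{\alpha\})}\leq1-v_\alpha\qquad(\alpha\in\mathcal S).
\]
Let $\mathcal S'$ consist of the cells of $\mathcal S$ that share no hyperplane with $\alpha$. Then $z(\mathcal S)=z(\mathcal S\setminus\{\alpha\})-v_\alpha z(\mathcal S')$. By induction on $|\mathcal S|$, removing one cell at a time, the ratio $z(\mathcal S\setminus\{\alpha\})/z(\mathcal S')$ lies in $[1-2d\kappa,1]\subseteq[1/2,1]$. This proves the claim. In particular, if $\mathcal S_\omega$ is the set of cells that share no hyperplane with a cell of $\omega$, then
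\[
0<z(\mathcal S_\omega)\leq\exp(-S+d\kappa|\omega|).
\]

Let $P=Z(w\circ G)e^{-w\cdot G}$. Averaging over the rotations $G\mapsto e^{\ii\tau}G$ shows that $\E P=1$. Multiplying the Gaussian density by $|e^{-w\cdot G}|^2$ multiplies its mass by $e^S$ and moves its mean to $-\overline w$. Therefore
\begin{align*}
\E|P|^2&=e^S\,\E|Z(w\circ G-v)|^2=e^S\sum_\omega v^\omega z(\mathcal S_\omega)^2\\
&\leq e^{-S}\prod_\alpha(1+e^{2d\kappa}v_\alpha)\leq\exp\big((e^{2d\kappa}-1)S\big)\leq e^{4d\kappa S}.\qedhere
\end{align*}
\end{proof}

\section{Construction of the tensor of means}

Let $f$ be as in Theorem \ref{thm:sim}. We may assume that it has no constant term, since a constant only changes the sign of $Y$. Our parameters are
\begin{equation}\label{eq:param}
\left\{
\begin{array}{l}
u=n^{1/56},\qquad \mu=\mu_n=n^{-(d-2)/2}u^{-8},\\[3pt]
L=\lceil n^{6\gamma}\rceil,\qquad N=r+mL\leq2n^{7\gamma},\\[3pt]
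t=\lceil u^{38}\rceil,\qquad h=u^{-10},\\[3pt]
q_a=\lceil u^{24}\rceil\ \ (1\leq a\leq r),\qquad q_a=\lceil u^{20}\rceil\ \ (r<a\leq N).
\end{array}\right.
\end{equation}
Define $\phi_a\in(0,\pi)$ by $\sin^2(\phi_a/2)=q_a/t$. Thus $\phi_a=\phi'\sim2u^{-7}$ for $a\leq r$, and $\phi_a=\phi\sim2u^{-9}$ for $a>r$.

We write $A\lesssim B$ if $A\leq CN^CB$. This symbol is used finitely many times, with constants that do not depend on $\gamma$. We fix $\gamma>0$ so small that $N$ and all these factors $CN^C$ are at most $u^{1/4}$ for large $n$.

\subsection*{The parity encoding}
Replace each variable $b_j$ of $f$ by a sum $b_{j1}+\dots+b_{jL}$ of $L$ new variables, which we call \emph{shares}. The result $\tilde f$ has degree at most three in $N$ variables, of which the first $r$ are $x$. We identify a bit $z$ with the sign $(-1)^z$, so that $\tilde f$ is a function of $s\in\{\pm1\}^N$. For a function $F(s)=\sum_{S\subseteq[N]}\hat F(S)\prod_{a\in S}s_a$ put
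\[
\|F\|_*=\sum_S2^{|S|}|\hat F(S)|.
\]
This norm is submultiplicative and dominates $\max|F|$. If $F$ is a random function of degree at most $k$ in $s$, then
\begin{equation}\label{eq:degree}
\sum_S2^{|S|}\|\hat F(S)\|_2\leq(3N)^k\max_s\|F(s)\|_2,
\end{equation}
because $\hat F(S)$ is an average of the numbers $\pm F(s)$.

\begin{lemma}\label{lem:shares}
Fix $x$, and let $I(x)$ be the average of $(-1)^{\tilde f}F$ over all values of the shares. Then
\[
|2^mI(x)-\gap_f(x)|\leq\|F-1\|_*\big(|\gap_f(x)|+2^{m-L}\big).
\]
\end{lemma}

\begin{proof}
If $F=1$ then $2^mI(x)=\gap_f(x)$. Expand $F-1$ in the monomials $\prod_{a\in S}s_a$. If $|S|<L$, every $b_j$ has a share outside $S$, so $b$ is uniform and independent of the shares in $S$. The average of $(-1)^{\tilde f}\prod_{a\in S}s_a$ then has modulus at most $2^{-m}|\gap_f(x)|$. If $|S|\geq L$, its modulus is at most $1\leq2^{|S|-L}$.
\end{proof}

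\subsection*{The rows}
Write $\tilde f$ as a sum of $T\leq N^3$ monomials. Regard each of them as a product of three variables with indices $a_1,a_2,a_3$, repetitions being allowed. Let
\[
\psi(z)=1+\frac{(z^2-1)(z-3)}{24}=\frac{(z-\zeta_1)(z-\zeta_2)(z-\zeta_3)}{24}.
\]
Then $\psi(3)=\psi(1)=\psi(-1)=1$, $\psi(-3)=-1$ and $|\zeta_l|\leq5$. Hence
\begin{equation}\label{eq:sign}
(-1)^{\tilde f(s)}=\prod_{\text{monomials}}\psi(s_{a_1}+s_{a_2}+s_{a_3}).
\end{equation}
Put $\chi_a=(y_a-y_0)/(\ii\phi_a)$. We use rows of three types.
\begin{enumerate}
\item[I.] For each $0\leq a\leq N$, a set $R_a$ of rows with the form $y_a$. For $a\geq1$ we take $|R_a|=\lfloor n/(2N)\rfloor$, and $R_0$ contains all rows not otherwise used.
\item[II.] For each $a\geq1$, $2q_a$ rows with the form $(y_a-y_0)/(2\ii)$ and $2(t-q_a)$ rows with the form $(y_a+y_0)/2$.
\item[III.] For each monomial and each $l\in\{1,2,3\}$, one row with the form
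\[
\frac{\phi}{10}\big(\chi_{a_1}+\chi_{a_2}+\chi_{a_3}-\zeta_ly_0\big).
\]
\end{enumerate}
Take $p_a=|R_a|+t$ for $a\geq1$ and $p_0=n-\sum_{a\geq1}p_a$, and let $M$ be the resulting block tensor. All coefficients of the forms have modulus at most $1$, so $\|M\|_\infty\leq\mu_n$. For large $n$,
\begin{equation}\label{eq:sizes}
|R_0|\geq\frac n3,\qquad p\geq\frac n{3N},\qquad p_a\leq\frac nN\ \ (a\geq1),\qquad \nu\lesssim u^{-40}.
\end{equation}

On the torus, the forms of type II that belong to $a$ have product $y_a^tV_a(\theta_a)$, where
\[
V_a(\theta)=\sin^{2q_a}(\theta/2)\cos^{2(t-q_a)}(\theta/2).
\]
Consequently, with $c_0=(24\phi^3/1000)^T$,
\[
\Phi(\theta)=c_0\Psi(\theta)\prod_{a=1}^NV_a(\theta_a),\qquad
\Psi=\prod_{\text{monomials}}\psi(\chi_{a_1}+\chi_{a_2}+\chi_{a_3}).
\]
Let $\E_V$ and $\PP_V$ refer to $(\theta,\rho)$ when the law of $\theta$ is weighted by $\prod_aV_a(\theta_a)/\E V_a$. Lemma \ref{lem:integral} becomes
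\begin{equation}\label{eq:tilted}
\per(M+G)=K'\,\E_V[\Psi\,Z(w\circ G)],\qquad K'=Kc_0\prod_{a=1}^N\E V_a.
\end{equation}
The number $\E V_a$ is the constant term of a trigonometric polynomial of degree $t$, so $K'$ is computable in polynomial time. Each $V_a$ is even. Hence under $\PP_V$ the signs $s_a=\operatorname{sign}\theta_a$ are uniform and independent of each other, of the moduli $|\theta_a|$ and of $\rho$.

\section{Approximation of $\per(M+G)$}

We now evaluate \eqref{eq:tilted}. Call $\theta$ \emph{good} if $\big||\theta_a|-\phi_a\big|\leq h$ for all $a$. Call $\rho$ \emph{good} if all the ratios $\rho_a/p_a$ and $\rho'_l/n$ are within $h$ of $1$. The pair $(\theta,\rho)$ is \emph{bad} unless both are good.

\begin{lemma}\label{lem:bad}
Let $W=\E_V[1_{\mathrm{bad}}\Psi\,Z(w\circ G)]$. Both $\PP_V(\mathrm{bad})$ and $\|W\|_2$ are at most $\exp(-u^{17})$.
\end{lemma}

\begin{proof}
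The gamma variables are sums of independent exponential variables. Since $h^2p\geq u^{36}/(3N)$, the Chernoff bound shows that $\rho$ is good except with probability $\exp(-u^{35})$.

For $\vartheta\in[0,\pi]$, the inequality of arithmetic and geometric means, with weights $\sin^2(\phi_a/2)$ and $\cos^2(\phi_a/2)$, gives
\[
\Big(\frac{V_a(\vartheta)}{V_a(\phi_a)}\Big)^{1/(2t)}\leq\sin\frac\vartheta2\sin\frac{\phi_a}2+\cos\frac\vartheta2\cos\frac{\phi_a}2=\cos\frac{\vartheta-\phi_a}2.
\]
Together with \eqref{eq:trig}, this yields
\begin{equation}\label{eq:well}
V_a(\vartheta)\leq(2t+1)\exp\big(-t(\vartheta-\phi_a)^2/4\big)\,\E V_a.
\end{equation}
As $th^2\geq u^{18}$, the bound on $\PP_V(\mathrm{bad})$ follows.

To bound $W$, define $\theta'_a\in[0,\pi]$ by
\[
\sin^2(\theta'_a/2)=\frac{\sin^2(\theta_a/2)+\nu}{1+2\nu}.
\]
The same relation holds for the squared cosines. For $A,B\in[0,\pi/2]$ we have $|\sin^2A-\sin^2B|\geq\sin^2(A-B)$, so $\big|\theta'_a-|\theta_a|\big|\leq\pi\sqrt\nu\leq h/2$. In the product of Lemma \ref{lem:crude}, the rows of type II that belong to $a$ contribute exactly $(1+2\nu)^tV_a(\theta'_a)$. A row of type I contributes $(1+\nu)^{1/2}$, and a row of type III contributes at most $C$. By \eqref{eq:well},
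\[
\frac{\prod_j(|\ell_j(y)|^2+\nu)^{1/2}}{c_0\prod_a\E V_a}\leq e^{\Lambda}\exp\Big(-\frac t4\sum_a(\theta'_a-\phi_a)^2\Big),
\]
where $e^\Lambda=(1+2\nu)^n(C/\phi)^{3T}(2t+1)^N$, so that $\Lambda\lesssim u^{16}$.

If $\theta$ is not good, the last exponential is at most $\exp(-u^{18}/16)$, and we apply Lemma \ref{lem:crude} with $\mathcal B$ the whole space. If $\theta$ is good, we apply it to the event that $\rho$ is not good, for which $\delta\leq\exp(-u^{34})$. Integrating over $\theta$ by Minkowski's inequality completes the proof.
\end{proof}

We next isolate the large part of the noise. Put $w^0_\alpha=(\mu\,p_{a(\alpha)}n^{d-2})^{-1}$ if row $\alpha_1$ has type I, and $w^0_\alpha=0$ otherwise. Define $\xi_0=w^0\cdot G$ and
\begin{equation}\label{eq:xi}
\xi_a=\ii\phi'\sum_\alpha w^0_\alpha\big(1_{\alpha_2\in C_a}-1_{\alpha_1\in R_a}\big)G_\alpha\qquad(1\leq a\leq r).
\end{equation}
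These variables do not depend on $\theta$ or $\rho$. For all $0\leq a,a'\leq N$,
\begin{equation}\label{eq:block}
\sum_{\alpha:\ \alpha_1\in R_{a'},\ \alpha_2\in C_a}(w^0_\alpha)^2=u^{16}\,\frac{|R_{a'}|}{p_a}.
\end{equation}
In particular $\E|\xi_0|^2=\sum_\alpha(w^0_\alpha)^2\lesssim u^{16}$.

\begin{lemma}\label{lem:good}
Fix good values of $|\theta_1|,\dots,|\theta_N|$ and $\rho$, and regard $\Psi$ and $w$ as functions of the signs $s$. Define $F$ by
\[
\Psi\,Z(w\circ G)=(-1)^{\tilde f(s)}\exp\Big(\xi_0+\sum_{a=1}^rs_a\xi_a\Big)F(s).
\]
Then $\E_G\|F-1\|_*\lesssim u^{-1}$.
\end{lemma}

\begin{proof}
Write $F=F_1F_2F_3$, where
\[
F_1=(-1)^{\tilde f}\Psi,\qquad F_2=Z(w\circ G)e^{-w\cdot G},\qquad F_3=e^Q,
\]
and $Q=w\cdot G-\xi_0-\sum_{a=1}^rs_a\xi_a$. By submultiplicativity and the Cauchy--Schwarz inequality, it suffices to show that $\|F_1-1\|_*\lesssim u^{-1}$ and that $\E\|F_l-1\|_*^2\lesssim u^{-2}$ for $l=2,3$.

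\emph{The factor $F_1$.} We have $\chi_a=s_a+O(h/\phi_a+\phi_a)=s_a+O(u^{-1})$. By \eqref{eq:sign}, $F_1$ is a product of $T$ functions, each of which is $1+O(u^{-1})$ and depends on at most three signs. So $\|F_1-1\|_*\leq(1+Cu^{-1})^T-1\lesssim u^{-1}$.

\emph{The size of $w$.} The forms of type III have modulus at least $\phi/C$, because no $\zeta_l$ lies in $\{\pm1,\pm3\}$. The forms of type II have modulus at least $\phi_a/C$ or $1/2$, according to their kind, and $q_a/\phi_a^2\leq t$. Hence
\[
\max_j|\ell_j|^{-2}\lesssim u^{18},\qquad\sum_{j\text{ of type II or III}}|\ell_j|^{-2}\lesssim u^{38},\qquad\sum_j|\ell_j|^{-2}\lesssim n.
\]
By \eqref{eq:w} and \eqref{eq:sizes}, $|w_\alpha|^2\lesssim u^{16}n^{-d}|\ell_{\alpha_1}|^{-2}$. Since $n=u^{56}$, for every hyperplane $\mathcal H$ we get
\begin{equation}\label{eq:wsums}
\sum_\alpha|w_\alpha|^2\lesssim u^{16},\qquad\sum_{\alpha\in\mathcal H}|w_\alpha|^2\lesssim u^{-22},\qquad\sum_{\alpha_1\text{ of type II or III}}|w_\alpha|^2\lesssim u^{-2}.
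\end{equation}
Note also that each $w_\alpha$ depends on at most four signs.

\emph{The factor $F_2$.} For $\tau\in\mathbb C$ expand
\[
Z(\tau w\circ G)e^{-\tau w\cdot G}=1+\sum_{k\geq1}\tau^kA_k(s).
\]
The coefficient $A_k$ is a polynomial of degree $k$ in the $w_\alpha$, so it has degree at most $4k$ in $s$. Let $\tau_0=2(3N)^4$. For $|\tau|=\tau_0$, Lemma \ref{lem:reweight} and \eqref{eq:wsums} show that the sum over $k\geq1$ has $L^2$ norm $\lesssim u^{-3}$. Cauchy's formula gives $\tau_0^k\|A_k(s)\|_2\lesssim u^{-3}$, uniformly in $k$ and $s$. By \eqref{eq:degree},
\[
\big(\E\|F_2-1\|_*^2\big)^{1/2}\leq\sum_{k\geq1}(3N)^{4k}\max_s\|A_k(s)\|_2\lesssim u^{-3}.
\]

\emph{The factor $F_3$.} Put $\theta_0=0$. Let $\hat\theta_a=s_a\phi'$ for $1\leq a\leq r$, and $\hat\theta_a=0$ for all other $a$. Then $\theta_a=\hat\theta_a+O(u^{-9})$ and $\hat\theta_a^2=O(u^{-14})$. For $\alpha_1\in R_{a'}$ and $\alpha_2\in C_a$ this gives
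\[
w_\alpha=w^0_\alpha e^{\ii(\theta_a-\theta_{a'})}(1+O(h))=w^0_\alpha\big(1+\ii(\hat\theta_a-\hat\theta_{a'})+O(u^{-9})\big).
\]
The main terms contribute exactly $\xi_0+\sum_{a=1}^rs_a\xi_a$ to $w\cdot G$. So $Q(s)$ consists of the error terms and of the rows of types II and III. By \eqref{eq:wsums},
\[
\E|Q(s)|^2\lesssim u^{16}u^{-18}+u^{-2}\lesssim u^{-2}.
\]
The function $Q$ has degree at most four, so $\sigma=\sum_S2^{|S|}\|\hat Q(S)\|_2\lesssim u^{-1}$ by \eqref{eq:degree}. Each $\hat Q(S)$ is a centered complex Gaussian. Thus $\|Q\|_*$ is a convex combination of variables distributed as $\sigma|g|$, where $g$ is a standard complex Gaussian. By convexity,
\[
\E\|F_3-1\|_*^2\leq\E(e^{\|Q\|_*}-1)^2\leq\E(e^{\sigma|g|}-1)^2\lesssim u^{-2}.\qedhere
\]
\end{proof}

It remains to define $x(G)$. For $1\leq a\leq r$, let $\mathcal D_a$ be the set of cells such that either $\alpha_2\in C_a$ and $\alpha_1\notin R_1\cup\dots\cup R_r$, or $\alpha_1\in R_a$ and $\alpha_2\notin C_1\cup\dots\cup C_r$. These sets are disjoint. Write $\xi_a=\xi'_a+\xi''_a$, where $\xi'_a$ is the part of the sum \eqref{eq:xi} over $\mathcal D_a$. Let $s_a^*$ be the sign of $\re\xi'_a$, and let $x(G)$ be the string of bits with signs $s_1^*,\dots,s_r^*$.

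\begin{lemma}\label{lem:select}
The string $x(G)$ is uniform, and $G$ can be sampled in polynomial time conditioned on any value of $x(G)$. With probability at least $1-5n^{-3\gamma/2}$, we have $s_a^*\re\xi_a\geq u$ for all $1\leq a\leq r$.
\end{lemma}

\begin{proof}
Negating $G$ on $\mathcal D_a$ preserves its law and flips the $a$th bit of $x(G)$ only. This proves uniformity. To sample conditionally, draw $G$ and negate it on $\mathcal D_a$ for each bit that is wrong.

By \eqref{eq:sizes} and \eqref{eq:block} with $a'=0$, we have $\E|\xi'_a|^2\geq\phi'^2u^{16}N/3\geq Nu^2$. The variable $\xi''_a$ is independent of $\xi'_a$, and \eqref{eq:block} gives $\E|\xi''_a|^2\leq2r\phi'^2u^{16}\leq9ru^2$. The density of $\re\xi'_a$ is at most $1/(u\sqrt{\pi N})$, so
\[
\PP\big(|\re\xi'_a|\leq|\xi''_a|+u\big)\leq\frac{2(3\sqrt r+1)}{\sqrt{\pi N}}\leq5\sqrt{r/N}.
\]
Take a union bound, using $r\leq n^\gamma$ and $N\geq n^{6\gamma}$.
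\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Let $\bar F(s)$ be the $\PP_V$-average of $1_{\mathrm{good}}F(s)$ over the moduli $|\theta_a|$ and $\rho$. Lemmas \ref{lem:bad} and \ref{lem:good} give $\E_G\|\bar F-1\|_*\lesssim u^{-1}$. Let $I(x)$ be the average in Lemma \ref{lem:shares} for $\bar F$. Then \eqref{eq:tilted} reads
\[
\frac{\per(M+G)}{K'}=2^{-r}\sum_{x\in\{0,1\}^r}\exp\Big(\xi_0+\sum_{a=1}^r(-1)^{x_a}\xi_a\Big)I(x)+W.
\]
By Markov's inequality, with probability at least $1-n^{-\gamma}$ the event of Lemma \ref{lem:select} occurs and
\[
\|\bar F-1\|_*\leq u^{-1/4},\qquad|\xi_0|\leq u^9,\qquad|W|\leq\exp(-u^{16}).
\]
Assume all this. In particular $|I(x)|\leq2$ for every $x$. Put
\[
Y(G)=K'\,2^{-r-m}\exp\Big(\xi_0+\sum_{a=1}^rs_a^*\xi_a\Big).
\]
Each bit in which $x$ differs from $x(G)$ multiplies the modulus of the exponential by at most $e^{-2u}$. Hence
\[
\Big|\frac{\per(M+G)}{Y(G)}-2^mI(x(G))\Big|\leq2^{m+1}\big((1+e^{-2u})^r-1\big)+2^{r+m}e^{u^9-u^{16}}\leq e^{-u}.
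\]
Lemma \ref{lem:shares} now gives \eqref{eq:sim}, since $u^{-1/4}\leq n^{-\gamma}$ and $2^{m-L}+e^{-u}\leq2^{-n^\gamma}$.
\end{proof}

With larger means, the same construction works for any noise distribution.

\begin{lemma}\label{lem:general}
Let $r=0$, and build $M$ with the scale $\mu=n^{-(d-2)/2}u$. If $G$ is replaced by any tensor $X$ with independent entries of mean $0$ and variance $1$, then \eqref{eq:sim} holds with probability at least $1-n^{-\gamma}$, with $Y=K'2^{-m}$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:bad} used the noise only through Lemma \ref{lem:crude}, and $\nu$ has decreased. In the good region we now have $\sum_\alpha|w_\alpha|^2\lesssim u^{-2}$. For $|\tau|=\tau_0$, orthogonality of the monomials gives
\[
\E|Z(\tau w\circ X)-1|^2\leq\exp\Big(\tau_0^2\sum_\alpha|w_\alpha|^2\Big)-1\lesssim u^{-2}.
\]
The argument used for $F_2$ then yields $\E\|Z(w\circ X)-1\|_*\lesssim u^{-1}$. So Lemma \ref{lem:good} holds with $\xi_0=0$, and the proof of Theorem \ref{thm:sim} applies.
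\end{proof}

\section{The reductions}

Put $c=\gamma/4$ and $J=\lceil n^{2c}\rceil$. For a cubic $f$ with at most $n^c$ variables, let $f^{(J)}$ be the sum of $J$ copies of $f$ that share $x$ and have disjoint variables $b$. It has at most $n^\gamma$ variables, and $\gap_{f^{(J)}}=(\gap_f)^J$.

\begin{lemma}\label{lem:decode}
Apply Theorem \ref{thm:sim} or Lemma \ref{lem:general} to $f^{(J)}$, and suppose that \eqref{eq:sim} holds. Given $G$ and an approximation $v$ of $|\per(M+G)|$ within a factor $2^{n^c}$, one can approximate $|\gap_f(x(G))|$ within a factor $1+2n^{-c}$ in polynomial time.
\end{lemma}

\begin{proof}
Let $v'=v/|Y(G)|$. If $\gap_f(x(G))=0$, then $v'\leq2^{n^c-n^{4c}}$. Otherwise $v'$ approximates the positive integer $|\gap_f(x(G))|^J$ within a factor $2^{n^c+1}$, so $v'\geq2^{-n^c-1}$. We can therefore tell the two cases apart. Output $0$ in the first case and $(v')^{1/J}$ in the second.
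\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\Gamma$ be a $\#$P function and $z$ an input. We maintain an integer $k$ with $0\leq k\leq\Gamma(z)$, starting from $k=0$. The map $(z,k)\mapsto\Gamma(z)-k$ is a GapP function. Substituting the bits of $(z,k)$ in Lemma \ref{lem:cubic} gives a cubic with $r=0$ whose gap is a known multiple of $\Gamma(z)-k$.

Choose $n$ polynomially large, construct $M$, sample the noise, call the oracle and apply Lemma \ref{lem:decode}. With probability at least $2/3-o(1)$ we obtain an approximation $v$ of $\Gamma(z)-k$ within a factor $2$. Taking the median of independent repetitions makes the failure probability exponentially small. If $v=0$, then $\Gamma(z)=k$. Otherwise replace $k$ by $k+\lceil v/2\rceil$. This keeps $k\leq\Gamma(z)$ and removes at least a quarter of the difference. The process ends after polynomially many steps.
\end{proof}

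\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $\mathcal T_0,\mathcal T_1,\dots$ be a standard enumeration of Turing machines. To define $M_n$, let $2^j$ be the largest power of two that divides $n$, and run $\mathcal T_j$ on input $n$ for $n$ steps. If it outputs a cubic to which Theorem \ref{thm:sim} applies, let $M_n$ be the tensor given by that theorem. Otherwise let $M_n=0$.

Let $\Gamma$ be a GapP function, and let $f_r$ be the cubic of Lemma \ref{lem:cubic} for inputs of length $r$. Encode the pair $(r,k)$ by the integer $l=(r+k)^2+r$. For a constant integer $D\geq2$, consider the machine that on input $n$ computes $l=\lfloor n^{1/D}\rfloor$, decodes $r$, and outputs $f_r^{(J)}$. We choose $D$ so large that, whenever $l\geq2$, the polynomial $f_r$ has at most $n^c$ variables, the machine stops within $n$ steps, $n$ is large enough for the results above, and $2n^{-c}\leq1/l$. Let $\mathcal T_j$ be this machine.

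On input $(x,k)$ we may assume that $k\geq2^{j}$ and $k\geq2$, since increasing $k$ only strengthens the conclusion. The interval $[l^D,(l+1)^D)$ then contains an odd multiple $n$ of $2^j$, and $M_n$ is the tensor built from $f_r^{(J)}$. Sample $G$ conditioned on $x(G)=x$, call the oracle on $M_n+G$, apply Lemma \ref{lem:decode}, and divide by the power of two from Lemma \ref{lem:cubic}.

If $x$ is uniform, then $G$ is exactly a standard Gaussian tensor. So the failure probability is at most $\delta(n)+n^{-\gamma}\leq\delta(k)+1/k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:owf}]
Suppose that such an algorithm exists. Apply Theorem \ref{thm:fixed} to the function that counts the witnesses of a language in NP. A multiplicative approximation decides whether this count is zero. So every language in NP can be decided on uniform inputs of length $r$ with error at most $\delta$, in time polynomial in $r$ and $1/\delta$. By the theorem of Impagliazzo and Levin \cite{IL}, together with the average-case reduction of search to decision (see \cite[Chapters 4 and 5]{BT}), every NP search problem can then be solved in the same sense under every polynomial-time samplable distribution. Inverting a polynomial-time function at a random argument is such a problem, so one-way functions do not exist.
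\end{proof}

\section{The critical size of the means}

Near the critical scale we estimate only the logarithm of the permanent. As in \cite{EM,KL1}, we combine a second moment with the fact that the logarithm of the modulus of a holomorphic function is subharmonic.

\begin{lemma}\label{lem:log}
Let $A>0$ and $\Delta\geq0$. If $\E\log|P|\geq\log A$ and $\|P\|_2\leq e^\Delta A$, then $\E\big|\log(|P|/A)\big|\leq2\Delta+2$.
\end{lemma}

\begin{proof}
By Jensen's inequality, the positive part of $\log(|P|/A)$ has mean at most $\log(1+e^\Delta)\leq\Delta+1$. The mean of the negative part is no larger.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
We reduce from $3$-colorability. Take a graph with vertex set $[N]$, where $N$ is large, and edge set $\mathcal E$. Put $n=N^{\lceil10/\varepsilon\rceil}$. The functions
\[
h_1(\vartheta)=\frac{3+\cos3\vartheta}4,\qquad h_2(\vartheta)=1-\frac{(1+2\cos\vartheta)^2}{18}
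\]
take values in $[1/2,1]$. Let
\[
H(\theta)=\prod_{a=1}^Nh_1(\theta_a)\prod_{\{a,a'\}\in\mathcal E}h_2(\theta_a-\theta_{a'}).
\]
A proper coloring by the angles $0,\pm2\pi/3$ gives $H=1$. If the graph is not $3$-colorable, then $H\leq7/9$ everywhere. Indeed, if some $\theta_a$ is at distance at least $\pi/6$ from all three angles, then $h_1(\theta_a)\leq3/4$. Otherwise some edge has $|\theta_a-\theta_{a'}|\leq\pi/3$, and its factor is at most $7/9$.

On the torus, $(y_0y_a)^3h_1(\theta_a)$ and $(y_ay_{a'})^2h_2(\theta_a-\theta_{a'})$ are binary forms of degrees six and four. Fix a factorization of each into linear forms. For an absolute constant $C_1$, these linear forms have coefficients of modulus at most $C_1$. Since $h_1$ and $h_2$ do not vanish, we may also assume that they have modulus at least $1/C_1$ on the torus.

Let $t=\lfloor n/(6N+4|\mathcal E|)\rfloor$, so that $t\geq n^{1-\varepsilon/5}/C$. For every vertex and every edge, assign each of its linear factors to $t$ rows. Assign $y_0$ to the remaining rows. Put $p_a=t(3+2\deg a)$ for $a\geq1$, so that $p_0\geq3Nt$. Let $M$ be this block tensor, with scale $\mu=\mu(n)/(2C_1)$. Then $\Phi=H^t$, and Lemma \ref{lem:integral} gives $\per(M)=K\,\E H^t$. By \eqref{eq:trig},
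\begin{equation}\label{eq:gap}
\frac{\per(M)}K\geq(2n+1)^{-N}\qquad\text{or}\qquad\frac{\per(M)}K\leq(7/9)^t,
\end{equation}
according to whether the graph is $3$-colorable or not. Also, \eqref{eq:nu} gives $n\nu=O(n^{1-8\varepsilon/5})$.

We now make all the moduli equal. Let $z_\alpha=M_\alpha/\mu(n)$, so that $|z_\alpha|\leq1/2$. Let the $U_\alpha$ be independent and uniform on the unit circle, and put
\[
B_\alpha=\mu(n)\,\frac{U_\alpha+z_\alpha}{1+\overline{z_\alpha}U_\alpha}.
\]
Then $|B_\alpha|=\mu(n)$ and $\E B_\alpha=M_\alpha$. The tensor $X=B-M+G$ has independent entries of mean zero and variance at most $2$. By Lemmas \ref{lem:integral} and \ref{lem:crude},
\[
\|\per(B+G)\|_2\leq(1+C_1^2\nu)^{n/2}\per(M)\leq\exp\big(O(n^{1-8\varepsilon/5})\big)\per(M).
\]
If $(U,G)$ is replaced by $(\tau U,\tau G)$, then $\per(B+G)$ becomes a holomorphic function of $\tau$ in $|\tau|<2$. It equals $\per(M)$ at $\tau=0$, and its law is the same for all $|\tau|=1$. By subharmonicity, $\E\log|\per(B+G)|\geq\log\per(M)$.

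Lemma \ref{lem:log} and Markov's inequality show that $|\per(B+G)|$ approximates $\per(M)$ within a factor $\exp(n^{1-\varepsilon})$ with probability $1-o(1)$. So with probability $2/3-o(1)$ the oracle approximates $\per(M)$ within a factor $\exp(2n^{1-\varepsilon})$. This separates the two cases of \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
The terms of the expansion $\per(M+G)=\sum_\omega G^\omega\per(M_{-\omega})$ are orthogonal. There are $\binom nk^d(n-k)!^{d-1}$ matchings with $n-k$ cells, and for them $|\per(M_{-\omega})|\leq k!^{d-1}\|M\|_\infty^k$. So their total contribution to the second moment is at most
\[
n!^{d-1}\binom nkk!^{d-1}\|M\|_\infty^{2k}\leq n!^{d-1}\big(n^{d-1}\|M\|_\infty^2\big)^k.
\]
The terms with $k=0$ add up to $\per(G)$, and $\E|\per(G)|^2=n!^{d-1}$. This proves the second assertion. It also gives
\begin{equation}\label{eq:upper}
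\E|\per(M+G)|^2\leq(n+1)\,n!^{d-1}\qquad\text{if }\|M\|_\infty\leq n^{-(d-1)/2}.
\end{equation}

Put $m_0=\E\log|\per(G)|$. The law of $|\per(\tau M+G)|$ is the same for all $|\tau|=1$, so subharmonicity in $\tau$ gives $\E\log|\per(M+G)|\geq m_0$. By \eqref{eq:upper}, Lemma \ref{lem:log} and Markov's inequality, it remains to show that
\begin{equation}\label{eq:lower}
m_0\geq\tfrac{d-1}2\log n!-O\big(\sqrt{n\log n}\big).
\end{equation}
For $d=2$ much more is known \cite{KL2}, but this estimate has a short proof for all $d$.

By Wick's formula, $\E|\per(G)|^4$ counts the triples $(\omega,\omega',S)$ in which $\omega,\omega'$ are matchings with $n$ cells, $S$ is a set of rows, and exchanging the cells of $\omega$ and $\omega'$ in these rows gives two matchings. Hence, as in \cite{AA} for matrices,
\[
\frac{\E|\per(G)|^4}{n!^{2(d-1)}}=\sum_{k=0}^n\binom nk^{2-d}\leq n+1.
\]
By the Paley--Zygmund inequality, $|\per(G)|^2\geq n!^{d-1}/2$ with probability at least $1/(4n+4)$.

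The permanent is linear in each row. So, given the other rows, $\log|\per(G)|$ minus its conditional mean has the law of $\log|g|-\E\log|g|$, where $g$ is a standard complex Gaussian. Reveal the rows one at a time. Each increment of the resulting martingale is a conditional average of such a variable. By Jensen's inequality, its conditional moment generating function is at most $\exp(C\tau^2)$ for $0\leq\tau\leq1$. Therefore
\[
\frac{(n!^{d-1}/2)^{\tau/2}}{4n+4}\leq\E|\per(G)|^\tau\leq\exp(\tau m_0+Cn\tau^2).
\]
Taking $\tau=\sqrt{(\log n)/n}$ proves \eqref{eq:lower}.
\end{proof}

\section{Conclusion}

For every fixed order $d\geq2$, the permanent remains $\#$P-hard to approximate when each entry carries independent Gaussian noise that is polynomially larger than its mean. It is also hard on average for one fixed sequence of means, if one-way functions exist. For input means, hardness of approximation within a factor $\exp(n^{1-\varepsilon})$ disappears at the scale $n^{-(d-1)/2}$.

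Our entries are independent but not identically distributed, and the means, although small, still govern the size of the permanent. For this reason the results do not prove the Permanent-of-Gaussians Conjecture, and we claim no consequence for boson sampling. The exponent $1/7$ has not been optimized. We do not know whether Theorems \ref{thm:sharp} and \ref{thm:fixed} hold for means as small as $n^{-(d-1)/2+\varepsilon}$, where we have proved only NP-hardness.

\end{document}
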